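# A Sharp Rank Threshold for Data Schedules in LoRA Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adapter rank and data selection have been proposed as complementary resources for Low-Rank Adaptation (LoRA). We ask how much rank the data can replace when the selection may change during training. For cross-entropy with affine logits, $K$ classes and $N$ examples, the answer is exact. If $r(r+3)/2>(K-2)N$, then for almost every dataset whose target has rank at most $r$, an explicit reweighting rule steers rank-$r$ LoRA to the target from almost every initialization. Otherwise there is an open set of datasets with rank-one targets on which every schedule of example weights fails, with probability arbitrarily close to one over the initialization. The failure covers schedules that know the target, and small-step SGD under every ordering of the data. For fixed weights the threshold is $(K-1)N$. A schedule is therefore worth exactly one class: it removes the need for over-parameterization with two classes, while three classes can still require rank about $\sqrt{2N}$.

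## 1 Introduction

LoRA (Hu et al., 2022) adapts a frozen weight matrix through an update $M=UV^\top$ of rank at most $r$. Even when the best update has rank $r_\star\le r$, training can stop at a spurious local minimum. Zhang et al. (2026) exclude such minima once $r/r_\star$ exceeds a function of a data-dependent constant, LoRA-RIP. They then use coverage and softmax saturation to select data under a fixed rank budget.

Their selection is made once, before training. A curriculum can instead change the weights whenever training stalls, and a minimum for one weighting need not be stationary for another. This raises a question that a static landscape bound cannot answer: **can a sufficiently clever data schedule always replace rank over-parameterization?**

We answer it for affine logits, where the residual Hessian term of Zhang et al. vanishes and all nonconvexity comes from the factorization. An example weight can compensate for the model's confidence in the gold label. It cannot change how the remaining probability is divided among the wrong labels. That division has $K-2$ degrees of freedom per example, and their total number determines the threshold.

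**Main Contributions:**

- When $r(r+3)/2\le(K-2)N$, we construct regions that no data schedule can leave. They survive all small perturbations of the dataset and capture the standard LoRA initialization with high probability (Theorem 4.3).
- When $r(r+3)/2>(K-2)N$, a reference-model reweighting generically turns training into gradient flow on a benign landscape with the original target (Theorem 4.2). No restricted-isometry assumption is needed.

## 2 Related Work

**LoRA landscapes.** Jang et al. (2024) exclude spurious minima for linearized LoRA when $r(r+1)/2>KN$, after a generic perturbation. Nguyen-Chi et al. (2026) obtain generic rank deficiency without linearization. Kim et al. (2025) and Zhang et al. (2026) assume restricted curvature, and McRae and Zhang (2026) give the sharp threshold of that type. Each of these results concerns one fixed objective.

**Low-rank optimization.** The closest results are the generic guarantee of Boumal et al. (2020) for factorized semidefinite programs and the counterexamples of Waldspurger and Waters (2020), where the count $r(r+3)/2$ already appears. Our dimension counts, and the fixed-weight benchmark in Proposition 4.5, adapt their ideas. A spurious minimum does not imply Theorem 4.3, which needs one region that is invariant under all weightings, including those supported on a single example. Our reweighted loss resembles an augmented Lagrangian at the optimal multiplier; Ding et al. (2025) study such subproblems near that multiplier.

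**Curricula and control.** Bengio et al. (2009) motivated curricula as a way to reach better minima, and Sarao Mannelli et al. (2024) study their interaction with over-parameterization. Our schedules may know the target, as in iterative machine teaching (Liu et al., 2017). Reference models are used for selection by Mindermann et al. (2022). Our construction borrows two classical ideas: linear flows act on flags (Ammar and Martin, 1986), and high-gain switching can imitate a constraint (Utkin, 1992). We know of no earlier rank threshold that holds against all schedules.

## 3 Preliminaries

**One-layer LoRA with affine logits.** For example $i$, number the wrong classes $c=1,\dots,K-1$. The gold logit minus the logit of class $c$ is
$$z_{ic}(M)=b_{ic}+\langle A_{ic},M\rangle,\qquad M\in\mathbb R^{n_1\times n_2}.$$
A *dataset* is a collection of features $A_{ic}$ and offsets $b_{ic}$. "Almost every" refers to Lebesgue measure. The cross-entropy is $\ell_i=\log(1+\sum_c e^{-z_{ic}})$.

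Fix $\lambda>0$ and $1\le r<\min(n_1,n_2)$. For weights $w\in\mathbb R^N_{\ge0}$ and stacked factors $X=\begin{bmatrix}U\\V\end{bmatrix}$, put
$$h_w(X)=\frac1N\sum_i w_i\ell_i(UV^\top)+\frac\lambda2\|X\|_F^2 .$$

**The target.** A *target* is a minimizer $M_\star$ of
$$F_\lambda(M)=\frac1N\sum_i\ell_i(M)+\lambda\|M\|_* .$$
It is unique for almost every dataset (Lemma B.2), and $r_\star$ denotes its rank. A second-order stationary point (SOSP) has zero gradient and positive semidefinite Hessian.

**Confidence and competitors.** Define
$$m_i=-\log\sum_c e^{-z_{ic}},\qquad \pi_{ic}=\frac{e^{-z_{ic}}}{\sum_{c'}e^{-z_{ic'}}},\qquad \varphi(m)=\log(1+e^{-m}).$$
The gold margin $m_i$ is concave and Lipschitz in $M$, and $\pi_i$ is the predicted distribution conditional on a wrong label. We have $\ell_i=\varphi(m_i)$ and
$$-\nabla\ell_i=\frac{1}{1+e^{m_i}}\sum_c\pi_{ic}A_{ic}.\tag{1}$$

## 4 Data Schedules and Rank Thresholds

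### 4.1 Definition of a Data Schedule

**Definition 4.1.** A *schedule* is a locally bounded measurable map $w:[0,\infty)\to\mathbb R^N_{\ge0}$. It drives the flow $\dot X=-\nabla h_{w(t)}(X)$. A dataset is *teachable at rank $r$* if, for almost every $X(0)$, some schedule makes $U(t)V(t)^\top$ converge to a target.

Schedules include subset selection, duplication, group quotas and confidence bands. They may depend on the dataset, the target and the whole trajectory.

### 4.2 Main Results

For the positive result, let $m_i^\star=m_i(M_\star)$ and $\theta\in[0,1]$, and consider the rule
$$w_i^\theta(M)=\frac{1+e^{m_i(M)}}{1+e^{m_i^\star+\theta(m_i(M)-m_i^\star)}}.\tag{2}$$
It gives weight one to every example at the target. The resulting flow is a gradient flow in which the curvature due to confidence carries a factor $\theta$. The remaining curvature has rank at most $(K-2)N$. Along a negative direction of the dual slack there are $r$ ways to move, and $r(r+1)/2$ ways to compensate inside the current factor span. Above the threshold, these generically suffice to avoid the remaining curvature.

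**Theorem 4.2 (Above the threshold).** *Suppose $r(r+3)/2>(K-2)N$. For almost every dataset with $r_\star\le r$, there is $\theta\in[0,1]$ such that rule (2) gives the gradient flow of a coercive analytic function whose SOSPs all satisfy $UV^\top=M_\star$. From almost every initialization, $U(t)V(t)^\top\to M_\star$.*

For the converse, we use $K-2$ wrong classes of each example as switches that the current update turns on or off. The schedule chooses how strongly an example acts, but cannot choose which switches are on. We arrange $r$ switches to regulate the sizes of $r$ decoy directions. Another $r(r+1)/2$ switches keep those directions in place.

Let $\mathcal X$ be the set of factors for which the first $r$ rows of $U$ and the first $r$ rows of $V$ sum to an invertible matrix.

**Theorem 4.3 (Below the threshold).** *Suppose $r(r+3)/2\le(K-2)N$, and let $\mathcal X_0\subset\mathcal X$ be compact. There is a nonempty open set of datasets, each with a unique target of rank one, on which every schedule and every $X(0)\in\mathcal X_0$ give*
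$$\|U(t)V(t)^\top-M_\star\|_F\ge0.9\,\|M_\star\|_F\qquad\text{for all }t\ge0 .$$
*There is also $\eta_0>0$ such that the same bound holds for all iterations $X_{k+1}=X_k-\eta_k\nabla h_{w^k}(X_k)$ started in $\mathcal X_0$, with arbitrary $w^k\ge0$ and $0\le\eta_k(\lambda+\frac1N\sum_iw_i^k)\le\eta_0$.*

The set $\mathcal X$ has probability one under any initialization with a density. This also holds for the standard initialization, where one factor is zero and the other has a density. Thus $\mathcal X_0$ can carry any prescribed probability below one.

**Corollary 4.4 (Exact threshold).** *Almost every dataset with $r_\star\le r$ is teachable at rank $r$ if and only if $r(r+3)/2>(K-2)N$.*

The following benchmark measures what varying the weights has gained.

**Proposition 4.5 (Fixed selection).** *If $r(r+3)/2>(K-1)N$, then for almost every dataset the product at every SOSP of $h_{\mathbf 1}$ is a target. Otherwise, provided $n_1\ge r+N$, there is a nonempty open set of datasets with unique rank-one targets on which $h_{\mathbf 1}$ has a spurious local minimum and no other fixed weighting preserves the target.*

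## 5 Implications for Data Selection

**Softmax saturation.** By (1), saturation of the gold label and the weight of an example multiply the same vector, so a schedule can undo saturation. With two classes this is the only source of curvature, and the threshold imposes no condition beyond $r\ge r_\star$.

**Coverage.** Full coverage does not prevent the failure in Theorem 4.3. If $(K-1)N\ge n_1n_2$, almost every dataset in its open set has an injective feature map. The coverage floor of Zhang et al. is then positive, and their curvature assumption holds on each segment with some LoRA-RIP constant below one.

## 6 Conclusion

Rank and data selection can substitute for each other only to a limited extent. Allowing the selection to vary in time lowers the generic threshold for $r(r+3)/2$ from $(K-1)N$ to $(K-2)N$, and no schedule lowers it further.

## A Appendix Overview

Appendix B proves Theorem 4.2. Appendix C proves Theorem 4.3. Appendix D proves Proposition 4.5, and Appendix E lists the limitations.

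## B Detailed Proof of Theorem 4.2

Write $\kappa=(K-2)N$ and $\Delta_s=s(s+1)/2$, and define
$$\mathcal AH=(\langle A_{ic},H\rangle)_{i,c}\in\mathbb R^{N+\kappa},\qquad \mathcal BH=(\langle A_{ic}-A_{i1},H\rangle)_{i,\,c\ge2}\in\mathbb R^{\kappa}.$$
A *frame* of rank $s$ is a matrix $W=PQ^\top$, where $P$ and $Q$ have $s$ orthonormal columns. Its *face* is the $\Delta_s$-dimensional space $\mathcal F_W=\{P\Sigma Q^\top:\Sigma=\Sigma^\top\}$. A frame of rank $r$ is *degenerate* if $\operatorname{rank}\mathcal B|_{\mathcal F_W}\le\kappa-r$.

For $\tau\in\mathbb R_{\ge0}^{N+\kappa}$, the pair $(\tau,W)$ is *aligned* if $G=\sum\tau_{ic}A_{ic}$ satisfies $GQ=\lambda P$ and $G^\top P=\lambda Q$.

### B.1 Targets and Stationary Points

Each $\ell_i$ is strictly convex in $z_i$, so all targets have the same $z$. They therefore share the negative loss gradient $G_\star$, which satisfies $\|G_\star\|_{\rm op}\le\lambda$. Let $W_\star=P_\star Q_\star^\top$ be the frame of its singular value $\lambda$. By the optimality condition for the nuclear norm, the targets form the compact set
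$$\{M=P_\star\Sigma Q_\star^\top:\ \Sigma\succeq0,\ \mathcal AM=\mathcal AM_\star\}.\tag{3}$$

Put $u_i^\star=1/(1+e^{m_i^\star})$ and $\pi_i^\star=\pi_i(M_\star)$. The Bregman divergence of log-sum-exp is a KL divergence, so
$$\begin{aligned}\Lambda(M)&:=\lambda\|M\|_*-\lambda\|M_\star\|_*-\frac1N\sum_iu_i^\star(m_i(M)-m_i^\star)\\&=\big[\lambda\|M\|_*-\langle G_\star,M\rangle\big]+\frac1N\sum_iu_i^\star\,\mathrm{KL}(\pi_i^\star\,\|\,\pi_i(M)).\end{aligned}\tag{4}$$
Both terms are nonnegative. If they vanish, then $M\in\mathcal F_{W_\star}$ and $\mathcal BM=\mathcal BM_\star$. Hence $M_\star$ is the only minimizer of $\Lambda$ whenever $\mathcal B$ is injective on $\mathcal F_{W_\star}$.

Let $y_i=m_i^\star+\theta(m_i-m_i^\star)$ and $u_i=1/(1+e^{y_i})$. Define the convex functions
$$L_\theta=\frac1{\theta N}\sum_i\varphi(y_i)\quad(\theta>0),\qquad L_0=-\frac1N\sum_iu_i^\star m_i .$$
Rule (2) gives the gradient flow of $f_\theta(X)=L_\theta(UV^\top)+\frac\lambda2\|X\|_F^2$. Indeed,
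$$G:=-\nabla L_\theta=\sum\tau_{ic}A_{ic},\qquad \tau_{ic}=u_i\pi_{ic}/N\in(0,1).$$
Moreover,
$$\nabla^2L_\theta[H,H]=\frac1N\sum_i\Big(\theta\varphi''(y_i)\langle\nabla m_i,H\rangle^2+u_i\operatorname{Var}_{c\sim\pi_i}\langle A_{ic},H\rangle\Big).\tag{5}$$
The variance terms vanish when $\mathcal BH=0$.

Put $S=\begin{bmatrix}\lambda I&-G\\-G^\top&\lambda I\end{bmatrix}$, whose least eigenvalue is $\lambda-\|G\|_{\rm op}$. For a direction $Y=\begin{bmatrix}\dot U\\\dot V\end{bmatrix}$ and $\dot M=\dot UV^\top+U\dot V^\top$,
$$\nabla f_\theta=SX,\qquad\nabla^2f_\theta[Y,Y]=\langle S,YY^\top\rangle+\nabla^2L_\theta[\dot M,\dot M].\tag{6}$$

At a stationary point, $\lambda U^\top U=U^\top GV=\lambda V^\top V$. Thus $M=UV^\top$ has the same rank as $X$, and $\langle G,M\rangle=\lambda\|M\|_*$. Convexity then gives
$$L_\theta(M)+\lambda\|M\|_*\le L_\theta(0).\tag{7}$$
If the rank is $r$, write $U=PR$ and $V=QR$ with $R=(U^\top U)^{1/2}$. Then $(\tau,PQ^\top)$ is aligned, and we call $PQ^\top$ the frame of $X$.

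**Lemma B.1 (Escape directions).** *Let $X$ be an SOSP of $f_\theta$. If $\operatorname{rank}M<r$, then $\|G\|_{\rm op}\le\lambda$. If $\operatorname{rank}M=r$ and its frame $W$ is nondegenerate, then $\|G\|_{\rm op}\le\lambda+C\theta\|M\|_{\rm op}$. The constant $C$ is uniform over compact sets of nondegenerate frames.*

*Proof.* Let $\xi=(\xi_1,\xi_2)$ be a unit vector. In the first case, choose a unit $a$ with $Xa=0$. The direction $Y=\xi a^\top$ has $\dot M=0$, so (6) gives $\xi^\top S\xi\ge0$.

In the second case, put $k=\max(\kappa-r+1,0)$. The top $k$ singular values of $\mathcal B|_{\mathcal F_W}$ are positive. Their left singular vectors span a space $\mathcal R\subset\mathbb R^\kappa$ of codimension at most $r-1$. Hence some unit $a\in\mathbb R^r$ satisfies
$$\mathcal BH_a\in\mathcal R,\qquad H_a=\xi_1(Va)^\top+Ua\,\xi_2^\top .$$
There is then a symmetric $\Sigma$ with $\mathcal B(H_a+P\Sigma Q^\top)=0$ and $\|\Sigma\|_F\le C\|H_a\|_F$. This $C$ depends on $W$ only through the $k$-th singular value, which is continuous in $W$. If $k=0$, take $\Sigma=0$.

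Use $Y=\xi a^\top+\frac12XR^{-1}\Sigma R^{-1}$. Then $\dot M=H_a+P\Sigma Q^\top$, and $\|\dot M\|_F^2\le C\|M\|_{\rm op}$. Since $SX=0$, equations (5) and (6) give $0\le\xi^\top S\xi+C\theta\|M\|_{\rm op}$. ∎

### B.2 Generic Datasets

All sets and maps below are definable in the real exponential field, which is o-minimal (Wilkie, 1996). We use the standard dimension theory of such sets (van den Dries, 1998, Chapter 4). Definable maps do not increase dimension, definable injections preserve it, and base and fiber dimensions add. Sets of less than full dimension are null.

**Lemma B.2.** *Almost every dataset has the following properties.*

1. *The target is unique and $\sigma_{r_\star+1}(G_\star)<\lambda$, where singular values beyond the matrix size are zero.*
2. *If $\Delta_r>\kappa$, no aligned pair has a degenerate frame.*
3. *If $\Delta_r\le\kappa<\Delta_r+r$ and $1\le r_\star\le r$, then $\mathcal B$ is injective on $\mathcal F_{W_\star}$, and no rank-$r$ stationary point of $f_0$ has a degenerate frame.*

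*Proof.* **Generic features.** Parametrize the features by $(A_{i1})_i$ and $\mathcal B$. Frames of rank $s\ge1$ form a manifold of dimension $s(n_1+n_2-s)-\Delta_s$. Alignment forces $\tau\ne0$, and for fixed $(\tau,W,\mathcal B)$ it imposes $s(n_1+n_2-s)$ independent affine conditions on $(A_{i1})_i$. So for almost all features, the set $\mathcal I_s$ of aligned pairs of rank $s$ satisfies
$$\dim\mathcal I_s\le N+\kappa-\Delta_s.\tag{8}$$

For fixed $W$, the restriction $\mathcal B|_{\mathcal F_W}$ ranges linearly over all $\kappa\times\Delta_s$ matrices. Requiring its rank to be at most $j\le\min(\kappa,\Delta_s)$ therefore lowers the bound (8) by $(\kappa-j)(\Delta_s-j)$.

Part 2 is trivial if $\kappa<r$. Otherwise $K\ge3$, so $N\le\kappa<\Delta_r\le r^2$. The dimension bound for degenerate aligned pairs is then
$$N+\kappa-\Delta_r-r(\Delta_r-\kappa+r)<N-r^2<0,$$
so there are none.

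**Generic offsets.** Fix such features, and let
$$\mathcal P_s=\{(\tau,W,M):(\tau,W)\in\mathcal I_s,\ M\in\mathcal F_W\}.$$
By (8), $\dim\mathcal P_s\le N+\kappa$. If $\|G_\star\|_{\rm op}<\lambda$, the only target is zero and we are done. Otherwise each target gives a triple $(\tau^\star,W_\star,M_\star)$ in some $\mathcal P_s$. That triple determines the offsets through
$$b_{ic}=\log\frac{1/N-\sum_{c'}\tau_{ic'}}{\tau_{ic}}-\langle A_{ic},M\rangle.\tag{9}$$
Consequently, any given definable subset of $\mathcal P_s$ of dimension below $N+\kappa$ contains no target triple for almost every $b$.

First apply this to the triples with $\operatorname{rank}M<s$. If (3) contained two points, the line through them would meet a target with singular $\Sigma$. This proves part 1.

Now assume the hypotheses of part 3, so that $\Delta_s\le\kappa$ for $s\le r$. The triples for which $\mathcal B|_{\mathcal F_W}$ is not injective have dimension below $N+\kappa$. This proves the first claim. For the second, define on triples with $\tau>0$
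$$\Psi(\tau,W,M)=\Big(\big(\textstyle\sum_c\tau_{ic}\big)_i,\ \big(\log(\tau_{i1}/\tau_{ic})\big)_{i,\,c\ge2}-\mathcal BM\Big).$$
The target and every rank-$r$ stationary point of $f_0$ have the same value of $\Psi$, namely $(u^\star/N,(b_{ic}-b_{i1})_{i,c\ge2})$. Let $\mathcal N$ be the image of the degenerate part of $\mathcal P_r$. Since $\Psi$ depends on $M$ only through $\mathcal BM$,
$$\dim\mathcal N\le(N+\kappa-\Delta_r)+(\kappa-r)<N+\kappa .$$

Consider, as $b$ varies, the target triples in $\mathcal P_s$ with $\operatorname{rank}M=s$ and $\mathcal B|_{\mathcal F_W}$ injective. The map $\Psi$ is injective on them. Indeed, its value determines $\Lambda$ up to a constant, hence its unique minimizer $M$, hence $W$ and $\tau$. The triples mapped into $\mathcal N$ thus have dimension below $N+\kappa$, and almost every $b$ avoids them. Fubini's theorem completes the proof. ∎

### B.3 Proof of the Theorem

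Take a dataset as in Lemma B.2. If $r_\star=0$, use $\theta=1$: by (7), every stationary point has product zero. Assume from now on that $r_\star\ge1$.

**Case $\Delta_r\le\kappa$.** Take $\theta=0$. By Lemma B.2(3) and (4), the convex function $\Lambda$ has the unique minimizer $M_\star$, so it is coercive. Therefore
$$f_0=\Lambda(M)+\lambda\big(\tfrac12\|X\|_F^2-\|M\|_*\big)+\text{const}$$
is coercive too. At an SOSP, Lemmas B.1 and B.2(3) give $\|G\|_{\rm op}\le\lambda$. Together with $\langle G,M\rangle=\lambda\|M\|_*$, this says that $M$ minimizes $\Lambda$. Thus $M=M_\star$.

**Case $\Delta_r>\kappa$.** Take $\theta>0$ small, so that $f_\theta$ is coercive. The constants below do not depend on $\theta$. Let $X$ be an SOSP and put $d^2=\frac1N\sum_i(m_i-m_i^\star)^2$.

By (7), $\theta\|M\|_*\le C$. The $y_i$ and $m_i^\star$ therefore lie in a fixed interval, on which $\varphi''\ge\omega>0$. Using this and then the concavity of $m_i$,
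$$\begin{aligned}\Lambda(M)+\omega\theta d^2&\le\Lambda(M)+\frac1N\sum_i(u_i^\star-u_i)(m_i-m_i^\star)\\&\le\lambda\|M\|_*-\lambda\|M_\star\|_*+\langle G,M_\star-M\rangle\\&\le(\|G\|_{\rm op}-\lambda)\|M_\star\|_* .\end{aligned}\tag{10}$$

The rank-$r$ frames aligned with some $\tau\in[0,1]^{N+\kappa}$ form a compact set, and none is degenerate. By Lemma B.1 and the definition of $\Lambda$, the right side of (10) is at most
$$C\theta\|M\|_*\le C'\theta(1+\Lambda(M)+d).$$
For small $\theta$, it follows that $d=O(1)$ and $\Lambda(M)=O(\theta)$. Hence $u-u^\star=O(\theta)$. Pinsker's inequality in (4) gives $\pi-\pi^\star=O(\sqrt\theta)$.

Thus $G-G_\star=O(\sqrt\theta)$, and Lemma B.2(1) gives $\sigma_{r+1}(G)<\lambda$ for small $\theta$. If $M$ has rank $r$, then $G$ has $r$ singular values equal to $\lambda$, so $\|G\|_{\rm op}=\lambda$. If the rank is smaller, Lemma B.1 gives $\|G\|_{\rm op}\le\lambda$. In either case (10) forces $\Lambda(M)=d=0$. Hence $F_\lambda(M)=F_\lambda(M_\star)$ and $M=M_\star$.

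**Convergence.** Bounded gradient trajectories of an analytic function converge (Łojasiewicz, 1984). For a $C^1$ local diffeomorphism, the points whose iterates converge to a fixed point with an expanding eigenvalue form a null set (Lee et al., 2019). Applied to the time-one map of the flow, this shows that the limit is an SOSP for almost every initialization. ∎

## C Detailed Proof of Theorem 4.3

We first build a trap for an abstract switching system, then realize it by a dataset. Put $\Theta=(K-1)N$. In dimension $n\le r+1$, let $e$ be the last basis vector and let $A^\circ=\operatorname{diag}(n-1,\dots,1,0)$.

### C.1 Coordinates

A positive semidefinite $n\times n$ matrix of rank $n-1$, with positive definite leading block of order $n-1$, is a positive multiple of a unique matrix
$$P(x)=\Gamma\operatorname{diag}(p_1,\dots,p_{n-1},0)\,\Gamma^\top,\qquad p_1=1,\quad p_{j+1}=q_jp_j .$$
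Here $\Gamma$ is unit lower triangular with entries $g_{lj}$, and $x$ collects $q_1,\dots,q_{n-2}$ and the $g_{lj}$ for $l>j$. Set $q_{n-1}=0$.

For any matrix $G$, put $\tilde G=\Gamma^{-1}G\Gamma$. Multiplying $\dot P=GP+PG^\top$ by $\Gamma^{-1}$ and $\Gamma^{-\top}$ gives the induced equations
$$\dot q_j=2(\tilde G_{j+1,j+1}-\tilde G_{jj})q_j,\qquad(\Gamma^{-1}\dot\Gamma)_{lj}=\tilde G_{lj}+q_j\cdots q_{l-1}\tilde G_{jl}\quad(l>j).\tag{11}$$
Call this vector field $\xi_G(x)$. It is polynomial in $x$, linear in $G$, and tangent to each hyperplane $q_j=0$. Including these hyperplanes lets us control schedules that drive the factors arbitrarily close to lower rank.

Let $g=(g_{21},\dots,g_{n1})$. Direct computation gives three facts.

- **(F1)** $\xi_I=0$. Under $\xi_{A^\circ}$, we have $\dot q_j=-2q_j$ and $\dot g_{lj}=-(l-j)g_{lj}$.
- **(F2)** Write $P(x)=\begin{bmatrix}1&g^\top\\g&gg^\top+R\end{bmatrix}$ with $R\succeq0$, and let $B_v=\begin{bmatrix}0&v^\top\\v&0\end{bmatrix}$. Then $\langle B_v,P\rangle=2v^\top g$. Under $\xi_{B_v}$, we have $\dot g=(I+R-gg^\top)v$.
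- **(F3)** If $n\ge3$ and $g=0$, then $P(x)=1\oplus q_1P(x')$, where $x'$ are the coordinates in dimension $n-1$. Under $\xi_{a\oplus H}$, we have $\dot g=0$, $\dot x'=\xi_H(x')$ and $\dot q_1=2(\tilde H_{11}-a)q_1$.

For $J\subset\{2,\dots,n\}$, define
$$\Omega_n^J=\{x:\ q\ge0,\ \text{all }|g_{lj}|<1/(r+1),\ g_{l1}=0\text{ for }l\in J\}.$$
On this set $I+R-gg^\top\succ0$. By (F2), there is a unique $v$ supported on $J$ such that $\xi_{G+B_v}$ leaves the coordinates $g_{l1}$, $l\in J$, unchanged. Denote the resulting field by $\xi_G^J$. It is linear in $G$ and extends smoothly across the hyperplanes $q_j=0$. Also $\xi^J_{A^\circ}=\xi_{A^\circ}$ and $\xi^\emptyset_G=\xi_G$.

### C.2 Trapping Families

Let $D_1,\dots,D_k$ be symmetric matrices, called *switches*. A *$\zeta$-path* is an absolutely continuous curve in $\Omega_n^J$ with $|x(0)|\le\zeta$ such that, at almost every time, some $\alpha\in[0,\Theta]^k$ satisfies
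$$\big|\dot x-\xi^J_{A^\circ-\sum\alpha_iD_i}(x)\big|\le\zeta,\qquad \alpha_i=0\ \text{ whenever }\langle D_i,P(x)\rangle<-\zeta .$$
The family is *$\delta$-trapping on $\Omega_n^J$* if:

- **(T1)** $e^\top D_ie>0$ for every $i$.
- **(T2)** $A^\circ-\sum_iD_i$ is diagonal, and its last diagonal entry is strictly the largest.
- **(T3)** There are $\zeta,\bar q>0$ such that every $\zeta$-path keeps all $|g_{lj}|\le\delta$ and all $q_j\le\bar q$.

Conditions (T1) and (T2) will make a multiple of $ee^\top$ the target. Condition (T3) keeps training away from it.

**Lemma C.1 (Adding a dimension).** *Let $3\le n\le r+1$. If $k$ switches are $\delta$-trapping on $\Omega_{n-1}^\emptyset$, then some $k+1$ switches are $\delta$-trapping on $\Omega_n^{\{2,\dots,n\}}$.*

*Proof.* Let $\zeta,\bar q$ be the given constants, and put $\sigma=1+2\max_i\|D_i\|_{\rm op}$. With $A^\circ$ taken in dimension $n-1$, define
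$$D_i'=(-\sigma)\oplus D_i,\qquad D_0'=s\oplus\epsilon(\tfrac12I-A^\circ).$$
Condition (T1) holds, and (T2) holds for small $\epsilon>0$ and large $s$.

Consider a $\zeta'$-path $(q_1,x')$ with $\zeta'<1$. If $\alpha_i>0$ for some $i\ge1$, then $-\sigma+q_1\langle D_i,P(x')\rangle\ge-\zeta'$, so $\langle D_i,P(x')\rangle>0$. While the ratios in $x'$ are at most $\bar q+1$, the switch $D_0'$ contributes $O(\epsilon)$ to $\dot x'$. For small $\epsilon$ and $\zeta'$, (F3) therefore makes $x'$ a $\zeta$-path during this time. Its ratios never reach $\bar q+1$, so it satisfies the old bounds forever.

It remains to bound $q_1$. Each of the first $n-2$ columns $v$ of $\Gamma(x')$ satisfies $v^\top(A^\circ-\frac12I)v\ge\frac14$. Hence $\langle D_0',P(x)\rangle\le s-\epsilon q_1/4$, and $\alpha_0=0$ once $q_1>4(s+1)/\epsilon$. Since $|(\tilde D_i)_{11}|\le2\|D_i\|_{\rm op}<\sigma$, (F3) then gives $\dot q_1\le-2q_1+\zeta'<0$. ∎

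**Lemma C.2 (Releasing a constraint).** *Let $l\notin J$ and $\delta<\delta'<1/(r+1)$. If $k$ switches are $\delta$-trapping on $\Omega_n^{J\cup\{l\}}$, then some $k+1$ switches are $\delta'$-trapping on $\Omega_n^J$.*

*Proof.* Let $\zeta,\bar q$ be the given constants. Put $B=e_1e_l^\top+e_le_1^\top$, $\phi=g_{l1}$ and $\beta=\xi_B^J$, so that $\langle B,P\rangle=2\phi$. Define
$$D_i'=D_i+LB,\qquad D_0'=\epsilon I-kLB .$$
Conditions (T1) and (T2) hold for all $\epsilon,L>0$. We will choose $\epsilon$ small, then $L$ large, then $\zeta'$ small.

Let $\mathcal K\subset\Omega_n^J$ be the compact set on which all entries of $\Gamma-I$ have size at most $\delta'$ and all $q_j\le\bar q+1$. By (F2), the derivative of $\phi$ along $\beta$ is a Schur complement in a principal submatrix of $I+R-gg^\top$. It is therefore at least some $c>0$ on $\mathcal K$. Let $C_1\ge1$ bound $\operatorname{tr}P$, the numbers $|\langle D_i,P\rangle|$ and the fields $\xi^J_{D_i}$ on $\mathcal K$. Neither $c$ nor $C_1$ depends on $\epsilon$, $L$ or $\zeta'$.

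Follow a $\zeta'$-path until it first attains one of the upper bounds defining $\mathcal K$.

*The released coordinate stays small.* We claim that
$$-C_1/L\le\phi\le C_1\epsilon/L .\tag{12}$$
Take $\epsilon<1$, $L>\max(1,C_1/c)$ and $\zeta'<\epsilon/L$, so that (12) holds initially.

If $\phi\ge C_1\epsilon/L$, then $\langle D_0',P\rangle\le-C_1\epsilon$, so $\alpha_0=0$. By (F1),
$$\dot\phi\le-\phi+\sum_{i\ge1}\alpha_i(C_1-Lc)+\zeta'<0 .$$
If $\phi\le-C_1/L$, then $\langle D_i',P\rangle\le-C_1$ for all $i\ge1$. Only $D_0'$ can act, so $\dot\phi\ge-\phi-\zeta'>0$. This proves (12).

*The fast motion can be projected out.* The field $\beta$ is transverse to $\{\phi=0\}$. Let $\Pi(x)$ be the point where the integral curve of $\beta$ through $x$ meets this hyperplane. The map $\Pi$ is smooth on a neighborhood of $\mathcal K\cap\{\phi=0\}$ that does not depend on $L$. It preserves $q\ge0$, fixes the hyperplane pointwise, and satisfies $D\Pi\,\beta=0$ identically.

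On the hyperplane, $\xi_G^J-\xi_G^{J\cup\{l\}}$ is a multiple of $\beta$, by uniqueness of $v$. Hence $D\Pi\,\xi^J_G=\xi_G^{J\cup\{l\}}$ there. By smoothness,
$$|\Pi(x)-x|\le C|\phi|,\qquad\big|D\Pi(x)\xi_G^J(x)-\xi_G^{J\cup\{l\}}(\Pi(x))\big|\le C\|G\||\phi| .$$

For large $L$, (12) makes $y=\Pi(x)$ a curve in $\Omega_n^{J\cup\{l\}}$. Every term of $\dot x$ that contains $L$ is a multiple of $\beta$, and $D\Pi$ annihilates it. Thus
$$\big|\dot y-\xi^{J\cup\{l\}}_{A^\circ-\sum_{i\ge1}\alpha_iD_i}(y)\big|\le C(1/L+\zeta'),\qquad|y(0)|\le C\zeta'.$$
If $\alpha_i>0$ with $i\ge1$, the upper bound in (12) gives
$$\langle D_i,P(y)\rangle\ge-\zeta'-2L\phi-C/L\ge-\zeta'-2C_1\epsilon-C/L .$$
With the stated order of choices, $y$ is a $\zeta$-path. It satisfies the bounds $\delta$ and $\bar q$, and $|x-y|=O(1/L)$. So $x$ never attains the bounds $\delta'$ or $\bar q+1$. ∎

**Lemma C.3.** *There are $r(r+3)/2$ switches that are $1/(4r)$-trapping on $\Omega_{r+1}^\emptyset$.*

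*Proof.* The set $\Omega_2^{\{2\}}$ is a point, and the single switch $\operatorname{diag}(3,1)$ is $0$-trapping on it. Release its constraint by Lemma C.2. For each $n=3,\dots,r+1$, apply Lemma C.1 once and Lemma C.2 $n-1$ times. Keep the sum of the increases in $\delta$ below $1/(4r)$. The number of switches is $2+3+\dots+(r+1)=r(r+3)/2$. ∎

### C.3 Proof of the Theorem

**Step 1: the dataset.** Take the switches $D_j$ of Lemma C.3, with constants $\zeta,\bar q$. Embed matrices of order $r+1$ in the upper left corner of $\mathbb R^{n_1\times n_2}$.

There are $(K-2)N$ slots $(i,c)$ with $c\ge2$. Assign a switch $j(i,c)$ to each slot so that switch $j$ is used $\mu_j\ge1$ times. Set
$$A_{i1}=\gamma I+A^\circ,\qquad A_{ic}=\gamma I+A^\circ-\frac{\Theta}{\mu_{j(i,c)}}D_{j(i,c)}\quad(c\ge2),$$
and $b_{ic}=-\rho\,e^\top A_{ic}e$ for all $c$. Choose $\gamma$ so that every feature is $\succeq I$ on $\mathbb R^{r+1}$. The scale $\rho$ will be large.

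The mean feature is $\bar A=\gamma I+A^\circ-\sum_jD_j$. The rescaling $(A,\lambda,X)\mapsto(aA,a\lambda,X/\sqrt a)$ only changes the units of the factors and of time. We may therefore assume that $\lambda=\frac{K-1}Ke^\top\bar Ae$.

At $M=\rho ee^\top$, all $z_{ic}$ vanish and the negative loss gradient is $\frac{K-1}K\bar A$. By (T2), its largest singular value is $\lambda$, which is simple and has singular vectors $e,e$. By (3), $\rho ee^\top$ is the unique target.

Now perturb the dataset by at most $\nu$, and write $A'_{ic}$ for the new features. For fixed $\rho$ and small $\nu$, every target is close to $\rho ee^\top$, and its gradient still has a simple top singular value. By (3), the target remains unique and of rank one.

**Step 2: every schedule gives a switching system.** By (1), the negative gradient of the weighted loss is $a(t)G(t)$, where $0\le a\le\frac1N\sum_iw_i$. Here $G$ is a convex combination of the $A'_{ic}$ in which $A'_{ic}$ has coefficient at most $\pi_{ic}$.

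By (T1), the unperturbed offsets satisfy $b_{i1}-b_{ic}\le-2c_0\rho$ for $c\ge2$, with $c_0>0$ independent of $\rho$. Call a slot *dormant* if $\langle A'_{i1}-A'_{ic},M\rangle\le c_0\rho$. A dormant slot has
$$\pi_{ic}\le\exp(z_{i1}-z_{ic})\le\exp(2\nu-c_0\rho).$$
Move its coefficient to the feature with $c=1$. A slot that is not dormant satisfies $\langle D_{j(i,c)},M\rangle\ge-\nu\|X\|_F^2$ and $\|X\|_F^2\ge c_1\rho$, for a constant $c_1>0$.

Write $X(t)=\exp(-\lambda t)\hat X(s)$ with the clock $s=\int_0^ta$. The matrix $\hat X$ does not move while this clock is stopped. We obtain
$$\frac{d\hat X}{ds}=\left(\begin{bmatrix}0&G_0\\G_0^\top&0\end{bmatrix}+E\right)\hat X,\qquad G_0=\gamma I+A^\circ-\sum_j\alpha_jD_j ,\tag{13}$$
where $G_0\succeq I$ on $\mathbb R^{r+1}$, $\alpha_j\in[0,\Theta]$, $\|E\|\le\varepsilon$, and
$$\alpha_j>0\ \Longrightarrow\ \langle D_j,\hat U\hat V^\top\rangle\ge-\varepsilon\|\hat X\|_F^2\ \text{ and }\ \|\hat X\|_F\ge1/\varepsilon .\tag{14}$$
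Taking $\rho$ large and then $\nu$ small makes $\varepsilon$ as small as we wish, uniformly over schedules.

The same description covers discrete steps. Each step has the form $X_{k+1}=(1-\eta_k\lambda)(I+s_k\mathcal G_k)X_k$, where $\mathcal G_k=\begin{bmatrix}0&G\\G^\top&0\end{bmatrix}$ and $0\le s_k\le2\eta_0$. Remove the scalar factor and interpolate by $(I+s\mathcal G_k)\hat X_k$ for $0\le s\le s_k$. The generator changes by $O(\eta_0)$, and the relative change of $\hat X$ within a step is $O(\eta_0)$. So (13) and (14) hold for small $\eta_0$.

**Step 3: entering the trap.** Let $Y$ be the sum of the first $r+1$ rows of $\hat U$ and of $\hat V$, divided by $\sqrt2$. Let $Z$ collect the corresponding difference and all remaining rows. In these orthogonal coordinates, the matrix in (13) is $(G_0\oplus G_-)+E$, with $G_-=(-G_0)\oplus0\preceq0$.

Let $x$ be the coordinates of $YY^\top$. They are defined at time zero because $X(0)\in\mathcal X$. Fix a small $\zeta_1>0$, depending only on $\zeta,\bar q$, the switches and the dimensions.

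When $\alpha=0$ and $E=0$, (F1) and $G_0\succeq I$ show that $x$ and $ZY^\dagger$ tend to zero, uniformly over $\mathcal X_0$. Choose $s_0$ at which both have norm below $\zeta_1/2$. All solutions of (13) from $\mathcal X_0$ are uniformly bounded on $[0,s_0]$. For small $\varepsilon$, (14) therefore forces $\alpha=0$ on that interval. Continuous dependence then gives $|x|<\zeta_1$ and $\|ZY^\dagger\|_F<\zeta_1$ at $s_0$.

While $s\le s_0$, the update $M$ is bounded independently of $\rho$. The claimed inequality thus holds during this phase for large $\rho$, even if the clock never reaches $s_0$.

**Step 4: staying in the trap.** For $s\ge s_0$, let $\Xi$ solve
$$\Xi'=(G_-+E_{22})\Xi+E_{21}-\Xi(G_0+E_{11}+E_{12}\Xi),\qquad\Xi(s_0)=Z(s_0)Y(s_0)^\dagger .$$
While $\|\Xi\|_F\le1$, we have $\frac12(\|\Xi\|_F^2)'\le-\|\Xi\|_F^2+C\varepsilon$. So $\|\Xi\|_F\le\zeta_1$ forever when $\varepsilon$ is small. The difference $Z-\Xi Y$ solves a homogeneous linear equation and starts at zero. Hence $Z=\Xi Y$, and
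$$Y'=(G_0+O(\varepsilon))Y,\qquad\hat U\hat V^\top=\tfrac12YY^\top+O(\zeta_1\|Y\|_F^2).\tag{15}$$

Follow $x$ while all $|g_{lj}|\le1/(3r)$ and all $q_j\le\bar q+1$. The pivots of $YY^\top$ have bounded logarithmic derivatives there, so they stay positive and $x$ remains defined. Also $\operatorname{tr}P(x)$ is bounded there. For small $\zeta_1$ and $\varepsilon$, equations (14) and (15) make $x$ a $\zeta$-path. By (T3), it never reaches the two bounds, and all $|g_{lj}|\le1/(4r)$ forever.

Finally,
$$e^\top P(x)e=\sum_jp_j\,g_{r+1,j}^2\le\frac{\operatorname{tr}P(x)}{16r^2}\le\frac{\|P(x)\|_F}{16}.$$
By (15), for small $\zeta_1$ and $\nu$, the cosine of the angle between $M$ and $M_\star$ is at most $1/4$. Thus
$$\|M-M_\star\|_F\ge\tfrac{\sqrt{15}}4\|M_\star\|_F>0.9\,\|M_\star\|_F.\qquad∎$$

## D Proof of Proposition 4.5

**Above the threshold.** Suppose $\Delta_r+r>N+\kappa$, and fix features satisfying (8). Every rank-$r$ stationary point of $h_{\mathbf 1}$ determines $b$ through (9). Those with $\operatorname{rank}\mathcal A|_{\mathcal F_W}\le N+\kappa-r$ account for a set of offsets of dimension at most
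$$(N+\kappa-\Delta_r)+(N+\kappa-r)<N+\kappa.$$
For all other offsets, repeat the proof of Lemma B.1 with $\mathcal A$ in place of $\mathcal B$. The entire loss Hessian vanishes on the resulting direction. So $\|G\|_{\rm op}\le\lambda$ at every SOSP, and its product is a target.

**Below the threshold.** Work in the upper left block of order $r+1$. Put $I_0=I-ee^\top$ and $M_0=I_0/r$. The symmetric matrices orthogonal to $M_0-ee^\top$ form a space of dimension $r(r+3)/2$ that contains $I$. Choose $(K-1)N$ features that span this space and have mean $I$. Set $b_{ic}=-e^\top A_{ic}e$ and, after rescaling, $\lambda=(K-1)/K$.

By (3), the targets form the segment from $M_0$ to $ee^\top$. Its interior points have rank $r+1$. The global minimizers of $h_{\mathbf 1}$ therefore form two disjoint compact sets, and every nearby dataset has a local minimum with product near $M_0$.

Choose vectors $v_1,\dots,v_N$ supported on $N-1$ unused row coordinates, whose only linear relation up to scale is $\sum_iv_i=0$. For small $\epsilon>0$, replace each feature by $A_{ic}-\epsilon I_0+\epsilon v_ie^\top$. Now $G_\star=\lambda(I-\epsilon I_0)$, and $ee^\top$ is the unique target.

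The vectors $\nabla\ell_i(ee^\top)e$ are linearly independent. Indeed, their added coordinates force any relation to have equal coefficients, and their sum is $-N\lambda e\ne0$.

On a neighborhood of this dataset, the target is a unique rank-one matrix $\sigma pq^\top$, and the vectors $\nabla\ell_i(M_\star)q$ remain independent. Any weighting that preserves the target satisfies
$$-\frac1N\sum_iw_i\nabla\ell_i(M_\star)q=\lambda p,$$
so $w=\mathbf 1$. The local minimum near $M_0$ persists and is spurious. ∎

## E Limitations

The results concern one adapted matrix and affine logits, and genericity is taken over unrestricted features. Rule (2) uses the target's margins and unnormalized weights. It shows what a schedule can achieve, but it is not an algorithm for finding an unknown target. Its convergence guarantee holds for almost every initialization, which does not cover the null set on which one factor is exactly zero.

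The open sets in Theorem 4.3 are small, and their features have widely separated scales. They rule out any better generic guarantee, but do not show that typical datasets need this much rank. The best threshold for schedules under a prescribed LoRA-RIP constant remains open.
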